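\documentclass[letterpaper,10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,mathtools,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Guaranteed Cost and Boundedness for Switched Affine Systems\\ With Dwell-Time Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Russo, Incremona and Colaneri (arXiv:2411.12939) on dwell-time switching for affine systems. Under their Lyapunov--Metzler inequalities alone, two scalar inequalities yield the guaranteed quadratic cost and practical stability, understood as a uniform bound on the state. No time-varying Lyapunov matrix is needed. The original statement leaves practical stability undefined. If the term is meant to include ultimate boundedness, the statement is false, as a planar example shows. We prove ultimate boundedness under the additional assumption that, for the linear part of each mode, every solution with zero output is constant. For an arbitrary output, we obtain it after an arbitrarily small change of the switching test.
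\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} switched system is steered by selecting one vector field at a time from a finite family \cite{Liberzon}. If the desired operating point is not an equilibrium of any of them, the state can be held there only by infinitely fast switching. Actuators, however, need a minimum time between commutations, called the dwell time. The natural goals then become a bound on the distance from the operating point and a bound on the rate at which a quadratic cost accumulates.

\subsection{State of the art for dwell-time switching}
Geromel and Colaneri \cite{GC} used Lyapunov--Metzler inequalities to design state-dependent switching laws with guaranteed cost for linear systems, with no limit on the switching frequency. Allerhand and Shaked \cite{AS} enforced a dwell time by means of Lyapunov matrices that vary during the dwell interval. For affine systems, practical stabilization under dwell time is obtained with other switching laws in \cite{Albea,Cinto}.

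The result considered here is \cite[Thm.~3]{RIC}, which asserts practical stability and a cost bound for a Lyapunov--Metzler law applied to affine systems. Its proof builds a time-varying Lyapunov function from a differential Lyapunov equation. It then differentiates this function during the dwell interval, differentiates it again afterwards, and solves the equation to evaluate the jumps. Practical stability is inferred from the resulting dissipation inequality without further argument. The later observer-based extension \cite{Katz} follows the same three steps, with an exponential weight added to the design. We know of no shorter published argument. All statements and numbers quoted from \cite{RIC} refer to the arXiv version of November 2024, and we make no claim about changes in the journal version.

\subsection{Contributions with respect to the state of the art}
Our proof uses the fact that the switching test is already the dissipation inequality for the next dwell interval. A commutation and the interval that follows it can therefore be handled together, in one line. The time-varying matrices, their differential equation and the jump computation all disappear. With the hypotheses and the switching law of \cite{RIC} unchanged, Theorem~\ref{thm:main} gives a slightly sharper cost bound, together with a uniform bound on the state.

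Those hypotheses do not imply ultimate boundedness (Section~\ref{sec:counter}), so that reading of the original statement cannot be proved. Theorem~\ref{thm:ub} establishes it under a condition weaker than observability of each mode, which holds in all three examples of \cite{RIC}. Corollary~\ref{cor:eta} removes the condition by perturbing the law. The main proof does not depend on these complements.

Several ingredients are borrowed. The reading of the test as a forecast appears in \cite[Rem.~4.3]{RIC}, where it is offered as intuition after the proof. Dropping the Metzler sum while no switch is requested is the argument of \cite{GC}, also used in \cite{RIC}. Comparing Lyapunov values only at the ends of an interval is standard in dwell-time analysis \cite{GC,BS}, and adding a running cost to a terminal cost is standard in predictive control \cite{Mayne}.

\subsection{Structure of the paper}
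Section~\ref{sec:setup} recalls the switching law and the claim to be proved. Section~\ref{sec:main} contains the short proof, and Section~\ref{sec:ub} deals with ultimate boundedness. Two examples delimiting the statement are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} concludes.

\medskip
\subsubsection*{Notation}
A prime denotes transposition, and $|\cdot|$ is the Euclidean norm. Inequalities between symmetric matrices are meant in the sense of quadratic forms. We write $\Omega=\{1,\dots,M\}$ and $\Omega_i=\Omega\setminus\{i\}$. An infimum or minimum over the empty set is $+\infty$.

\section{Problem Setup}\label{sec:setup}
Fix a dwell time $T>0$, and consider the system
\begin{equation}\label{eq:sys}
\dot x=A_{\sigma(t)}x+b_{\sigma(t)},\quad z=Cx,\quad x(t_0)=x_0\in\R^n,
\end{equation}
with $\sigma(t)\in\Omega$ and cost $J(x_0,t)=\int_{t_0}^t|z(\tau)|^2\,\dd\tau$. The vector $b$ stacks $b_1,\dots,b_M$. Let $\phi_i(s,x)$, $s\in\R$, be the flow of mode $i$, which is linear in $(x,b)$. Given matrices $X_i>0$, define
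\begin{subequations}\label{eq:vw}
\begin{align}
v_i(x)&=x'X_ix,\\
w_i(x)&=v_i(\phi_i(T,x))+\int_0^T|C\phi_i(s,x)|^2\,\dd s.\label{eq:w}
\end{align}
\end{subequations}
Thus $w_i(x)$ is the terminal plus running cost of holding mode $i$ for one dwell time.

The hypothesis of \cite{RIC} is written in terms of $\tilde x=[x'\ 1]'$, $\tilde C=[C\ 0]$, $\tilde X_i=\diag(X_i,1)$, $\tilde I=\diag(0_{n\times n},1)$ and
\begin{gather*}
\tilde A_i=\begin{bmatrix}A_i&b_i\\0&0\end{bmatrix},\\
\tilde Y_i=\ee^{\tilde A_i'T}\tilde X_i\ee^{\tilde A_iT}
+\int_0^T\ee^{\tilde A_i's}\tilde C'\tilde C\ee^{\tilde A_is}\,\dd s,
\end{gather*}
where $\tilde Y_i$ is their $\tilde Y_{1,i}+\tilde Y_{2,i}$. It requires, for some $\varepsilon>0$, some rates $\pi_{i,j}\ge0$ and all $i\in\Omega$, that
\begin{equation}\label{eq:LM}
\tilde A_i'\tilde X_i+\tilde X_i\tilde A_i
+\sum_{j\in\Omega_i}\pi_{i,j}(\tilde Y_j-\tilde X_i)+\tilde C'\tilde C<\varepsilon\tilde I.
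\end{equation}
The rates are also assumed there to form an irreducible Metzler matrix, which we do not need.

Since \eqref{eq:LM} is strict, it remains true after adding $\alpha\diag(X_i,0)$ to the left side, for some $\alpha>0$ that we fix from now on. Moreover, $\tilde x'\tilde X_i\tilde x=v_i(x)+1$ and $\tilde x'\tilde Y_i\tilde x=w_i(x)+1$. Evaluation at $\tilde x$ therefore gives, for all $x$ and $i$,
\begin{multline}\label{eq:scalar}
2x'X_i(A_ix+b_i)+\sum_{j\in\Omega_i}\pi_{i,j}\bigl(w_j(x)-v_i(x)\bigr)\\
+|Cx|^2\le\varepsilon-\alpha v_i(x).
\end{multline}

In this notation, the switching law of \cite{RIC} holds the mode $i=\sigma(t_k)$ on $[t_k,t_{k+1})$, where
\begin{subequations}\label{eq:law}
\begin{align}
t_{k+1}&=\inf\Bigl\{t>t_k+T:\ \min_{j\in\Omega_i}w_j(x(t))<v_i(x(t))\Bigr\},\label{eq:when}\\
\sigma(t_{k+1})&\in\argmin_{j\in\Omega_i}w_j(x(t_{k+1})).\label{eq:which}
\end{align}
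\end{subequations}
In \eqref{eq:when} the state is continued in mode $i$, and the sequence stops if $t_{k+1}=\infty$. The initial mode and the choice among minimizers are arbitrary.

We call $[t_k,t_k+T]$ a \emph{dwell interval} and $W_k=[t_k+T,t_{k+1}]$ a \emph{waiting interval}. The latter may be a single point or a half-line. Let $W$ be the union of the $W_k$, and let $\theta(t)\le t-t_0$ be the total length of $W\cap[t_0,t]$.

The claim of \cite[Thm.~3]{RIC} is that, under \eqref{eq:LM}, the law \eqref{eq:law} makes the origin practically stable and ensures
\begin{equation}\label{eq:claim}
J(x_0,t)\le\tilde x_0'\tilde P_{\sigma(t_0)}(t_0)\tilde x_0+\varepsilon(t-t_0).
\end{equation}
Here $-\dot{\tilde P}_i=\tilde A_i'\tilde P_i+\tilde P_i\tilde A_i+\tilde C'\tilde C$ and $\tilde P_i(t_0+T)=\tilde X_i$. This solution always exists, is positive definite on $[t_0,t_0+T]$, and has $\tilde P_i(t_0)=\tilde Y_i$. The first term in \eqref{eq:claim} is therefore $w_{\sigma(t_0)}(x_0)+1$. The tildes are missing from the printed statement, but \eqref{eq:claim} is the bound derived in its proof, and they cannot be omitted (Section~\ref{sec:tilde}).

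No definition of practical stability is given in \cite{RIC}. We distinguish the two usual meanings:
\begin{enumerate}
\item[\emph{i)}] the origin is \emph{practically stable} if there are constants $K,\rho$ such that every solution satisfies $|x(t)|\le K(|x_0|+\rho)$ for all $t\ge t_0$. Solutions starting in a given ball then remain in a known larger ball, in the spirit of \cite{LL};
\item[\emph{ii)}] the closed loop is \emph{ultimately bounded} if there is a constant $r$ such that every solution satisfies $\limsup_{t\to\infty}|x(t)|\le r$.
\end{enumerate}

\section{Guaranteed Cost and Practical Stability\\ for Switched Affine Systems}\label{sec:main}
The next theorem contains \eqref{eq:claim} and property \emph{i)}.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} under the law \eqref{eq:law}, and assume that \eqref{eq:LM} holds. Then, for every $x_0$, every initial mode and all $t\ge t_0$,
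\begin{align}
J(x_0,t)&\le w_{\sigma(t_0)}(x_0)+\varepsilon\,\theta(t),\label{eq:cost}\\
|x(t)|&\le K(|x_0|+\rho),\label{eq:bound}
\end{align}
where $\rho=\sqrt{\varepsilon/\alpha}+|b|$, and $K$ depends only on $T$, $C$ and the matrices $A_i$, $X_i$.
\end{theorem}

\begin{IEEEproof}
Set $v(t_0)=w_{\sigma(t_0)}(x_0)$, and $v(t)=v_{\sigma(t_k)}(x(t))$ for $t\in W_k$. At a switching instant, $v$ thus refers to the outgoing mode. Across a dwell interval,
\begin{equation}\label{eq:dwell}
v(t_k+T)+\int_{t_k}^{t_k+T}\!\!|z|^2\,\dd\tau=w_{\sigma(t_k)}(x(t_k))\le v(t_k).
\end{equation}
The equality is the definition \eqref{eq:w}. The inequality is the test \eqref{eq:law}, by continuity, or the definition of $v(t_0)$ if $k=0$. Inside a waiting interval the test fails, so the sum in \eqref{eq:scalar} is nonnegative and
\begin{equation}\label{eq:wait}
\dot v+|z|^2\le\varepsilon-\alpha v.
\end{equation}
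Hence $v+J-\varepsilon\theta$ increases over neither kind of interval, and the same is true of $\max\{v,\varepsilon/\alpha\}$. For every $\bar t\in W$, this gives
\begin{subequations}
\begin{align}
v(\bar t)+J(x_0,\bar t)&\le v(t_0)+\varepsilon\theta(\bar t),\label{eq:a}\\
v(\bar t)&\le\max\{v(t_0),\varepsilon/\alpha\}.\label{eq:b}
\end{align}
\end{subequations}

For an arbitrary $t\in[t_k,t_{k+1})$, take $\bar t=\max\{t,t_k+T\}\in W_k$. Then $J(x_0,t)\le J(x_0,\bar t)$ and $\theta(\bar t)=\theta(t)$, so \eqref{eq:a} gives \eqref{eq:cost}. Also, $x(t)$ is obtained from $x(\bar t)$ by running one mode backwards for a time at most $T$. Since the flows are linear in $(x,b)$ and $X_i>0$, there is $c\ge1$, depending only on $T,C,A_i,X_i$, such that
\begin{equation}\label{eq:norms}
|x(t)|\le c\bigl(\sqrt{v(\bar t)}+|b|\bigr),\quad
\sqrt{v(t_0)}\le c(|x_0|+|b|).
\end{equation}
Together with \eqref{eq:b}, this gives \eqref{eq:bound} with $K=2c^2$.
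\end{IEEEproof}

\begin{remark}[Average cost]
By \eqref{eq:cost}, the rate $\varepsilon$ is charged only during waiting intervals. In particular, $\limsup_{t\to\infty}J(x_0,t)/(t-t_0)\le\varepsilon$.\hfill$\triangledown$
\end{remark}

\section{Ultimate Boundedness}\label{sec:ub}
A solution may spend all its time in dwell intervals, where \eqref{eq:dwell} need not provide any decrease. The following condition excludes this obstacle.

\begin{property}\label{pr:obs}
For each $i\in\Omega$, every solution of $\dot x=A_ix$ with $Cx\equiv0$ is constant.
\end{property}

This holds if every pair $(A_i,C)$ is observable, and thus in the two examples of \cite{RIC} that have $C=I$. It also holds for their converter example. There the output consists of multiples of $x_2$ and $x_4$, and in the linear part of each mode $\dot x_1$ and $\dot x_3$ depend only on $x_2$ and $x_4$.

\begin{theorem}\label{thm:ub}
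Consider system \eqref{eq:sys} under the law \eqref{eq:law}, and assume that \eqref{eq:LM} and Property~\ref{pr:obs} hold. Then there are $K,\lambda>0$ such that, for every $x_0$, every initial mode and all $t\ge t_0$,
\begin{equation}\label{eq:ub}
|x(t)|\le K\bigl(\ee^{-\lambda(t-t_0)}|x_0|+\rho\bigr),
\end{equation}
with $\rho$ as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{IEEEproof}
Let $u_i(y)=\min\{v_i(y),\min_{j\in\Omega_i}w_j(y)\}$ and
\begin{equation*}
F_i(y,b)=\int_{-T}^0|C\phi_i(s,y)|^2\,\dd s+v_i(y)-u_i(y).
\end{equation*}
With the other data fixed, $F_i$ is nonnegative, continuous and homogeneous of degree two in $(y,b)$.

Suppose that $F_i(y,0)=0$. Then $C\ee^{A_is}y$ vanishes on $[-T,0]$, hence everywhere by analyticity. Thus $Cy=0$, and $A_iy=0$ by Property~\ref{pr:obs}. Moreover, $w_j(y)\ge v_i(y)$ for all $j\in\Omega_i$, where $w_j$ is computed with $b=0$. For $y\ne0$, evaluating \eqref{eq:LM} at $[y'\ 0]'$ would give $\sum_{j\in\Omega_i}\pi_{i,j}(w_j(y)-v_i(y))<0$ for these same functions, a contradiction. So $F_i+|b|^2$ is positive on the unit sphere in $(y,b)$. By compactness, there is $\beta>0$ such that
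\begin{equation}\label{eq:loss}
F_i(y,b)+|b|^2\ge\beta v_i(y)\ge\beta u_i(y)\quad\forall\,i,y,b.
\end{equation}

Now set $u(t_0)=v(t_0)$, and $u(t)=u_{\sigma(t_k)}(x(t))$ for $t\in W_k$. By \eqref{eq:law}, $u(t_k)=w_{\sigma(t_k)}(x(t_k))$ for every $k$, and $u=v$ on each waiting interval of positive length. The equality in \eqref{eq:dwell}, combined with \eqref{eq:loss}, yields
\begin{align*}
u(t_k)&=u(t_k+T)+F_{\sigma(t_k)}(x(t_k+T),b)\\
&\ge(1+\beta)\,u(t_k+T)-|b|^2.
\end{align*}
Let $R=\varepsilon/\alpha+|b|^2/\beta$. Then $\max\{u-R,0\}$ shrinks at least by the factor $1+\beta$ across each dwell interval. By \eqref{eq:wait}, it decays at rate at least $\alpha$ on each waiting interval. With $2\lambda=\min\{\alpha,T^{-1}\ln(1+\beta)\}$, we obtain
\begin{equation*}
u(t)\le R+\ee^{-2\lambda(t-t_0)}v(t_0),\quad t\in W\cup\{t_0\}.
\end{equation*}

Finally, take $t\in[t_k,t_{k+1})$ and $\bar t$ as in the previous proof. If $t\le t_k+T$, then $v(\bar t)\le u(t_k)$ by \eqref{eq:dwell}. Otherwise, $v(\bar t)=u(t)$. In both cases $v(\bar t)\le R+\ee^{-2\lambda(t-T-t_0)}v(t_0)$, and \eqref{eq:norms} gives \eqref{eq:ub}.
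\end{IEEEproof}

If Property~\ref{pr:obs} fails, the strictness of \eqref{eq:LM} leaves room to modify the test. The exponential weight in \cite{Katz} serves a similar purpose.

\begin{corollary}\label{cor:eta}
Assume only \eqref{eq:LM}, and let $w_i^\eta$ be defined by \eqref{eq:w} with $C_\eta=[C'\ \eta I]'$ in place of $C$. For every sufficiently small $\eta>0$, the law \eqref{eq:law} with $w_j^\eta$ in place of $w_j$ guarantees \eqref{eq:ub}, with constants depending on $\eta$. It also guarantees $J(x_0,t)\le w^\eta_{\sigma(t_0)}(x_0)+\varepsilon(t-t_0)$.
\end{corollary}

\begin{IEEEproof}
By continuity, \eqref{eq:LM} holds for $C_\eta$ with the same $X_i$, $\pi_{i,j}$ and $\varepsilon$ when $\eta$ is small. The matrix $C_\eta$ is injective, so Property~\ref{pr:obs} holds for it. Apply Theorems~\ref{thm:main} and~\ref{thm:ub} with this output, and use $|Cx|\le|C_\eta x|$.
\end{IEEEproof}

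\begin{remark}[Linear systems]
If $b=0$, then \eqref{eq:LM} reduces to its leading $n\times n$ block, and \eqref{eq:scalar} holds with $\varepsilon=0$. The same proofs give $J(x_0,t)\le w_{\sigma(t_0)}(x_0)$ and Lyapunov stability of the origin. Under Property~\ref{pr:obs}, they give global exponential stability.\hfill$\triangledown$
\end{remark}

\section{Illustrative Examples}\label{sec:examples}
The first example shows that \eqref{eq:LM} alone does not imply ultimate boundedness. The second concerns the first term of \eqref{eq:claim}.

\subsection{Stable subsystems without ultimate boundedness}\label{sec:counter}
We tune the classical pair of stable spirals (see, e.g., \cite{Liberzon}) to the law \eqref{eq:law}. Let $T=\pi/2$, $a=T^{-1}\ln2$, $b=0$, $C=0$ and $A_i=S_i-aI$, with
\begin{gather*}
S_1=\begin{bmatrix}0&-2\\1/2&0\end{bmatrix},\quad
S_2=\begin{bmatrix}0&-1/2\\2&0\end{bmatrix},\\
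X_1=\diag(1,4),\quad X_2=\diag(4,1).
\end{gather*}
Each $X_iS_i$ is skew-symmetric, so $A_i'X_i+X_iA_i=-2aX_i$ and $w_i=v_i/4$. Consequently,
\begin{equation}\label{eq:test}
w_2-v_1=-\tfrac{15}{4}x_2^2,\qquad w_1-v_2=-\tfrac{15}{4}x_1^2,
\end{equation}
and \eqref{eq:LM} holds for all positive rates and every $\varepsilon>0$.

Since $S_i^2=-I$, we have $\ee^{A_iT}=S_i/2$. These matrices map points off the coordinate axes to points off the axes. For such an $x_0$, \eqref{eq:test} shows that the test holds strictly at the end of every dwell interval. The modes therefore alternate, with $t_k=t_0+kT$. Depending on the initial mode, the transition matrix over time $2T$ is
\begin{equation*}
\tfrac14S_2S_1=-\diag(\tfrac1{16},1)\quad\text{or}\quad
\tfrac14S_1S_2=-\diag(1,\tfrac1{16}).
\end{equation*}
For $x_0=[r\ r]'$ with $r>0$, it follows that $|x(t_0+2kT)|\ge r$ for all $k$. As $r$ is arbitrary, the closed loop is not ultimately bounded. The example also contradicts the exponential stability asserted for linear systems, with no condition on $C$, in \cite[Thm.~1]{RIC}.

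The choice $C=0$ is not essential. Append $\dot x_3=-x_3$ to both modes, take $z=x_3$, and replace $X_i$ by $\diag(X_i,1)$. Both differences in \eqref{eq:test} gain the term $-\frac12(1-\ee^{-2T})x_3^2$, so \eqref{eq:LM} still holds and the switching instants are unchanged. All modes are Hurwitz, so detectability cannot replace Property~\ref{pr:obs}.

\subsection{The initial term of the cost bound}\label{sec:tilde}
The bound printed in \cite[Thm.~3]{RIC} begins with $x_0'P_{\sigma(t_0)}(t_0)x_0$, although only $\tilde P_i$ is defined in that theorem. It would be false if $P_i$ meant the leading block of $\tilde P_i$.

Take the single mode $\dot x=-x+1$, $z=x$, with $X_1=1$, $T=2$ and $\varepsilon=1.1$. Then \eqref{eq:LM} reads $\bigl[\begin{smallmatrix}-1&1\\1&-1.1\end{smallmatrix}\bigr]<0$, which is true. It remains true for several copies of the mode with small rates. For $x_0=3$,
\begin{equation*}
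J(x_0,t_0+2)=2+4(1-\ee^{-2})+2(1-\ee^{-4})>7.4,
\end{equation*}
whereas the leading block would give the bound $\frac92(1+\ee^{-4})+2.2<6.8$.

\section{Conclusions}\label{sec:conclusions}
Under the Lyapunov--Metzler inequalities of \cite{RIC}, the guaranteed cost and a uniform bound on the state follow from \eqref{eq:dwell} and \eqref{eq:wait}. The first is the switching test, and the second is the hypothesis evaluated where the test fails. Ultimate boundedness does not follow from the same assumptions. It holds under Property~\ref{pr:obs}, and for any output after a small perturbation of the test. We have not determined a necessary and sufficient condition for ultimate boundedness under the unperturbed law.

\end{document}
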